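# On the dimension-free evaluation complexity of nearly separable systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A derivative-free algorithm is given for nonlinear systems whose residual lies within relative distance $r<1$ of an unknown separable function with continuous nondecreasing components. The residual need not be smooth, and nothing is assumed about the iterates. On a bounded box containing a zero of the separable function, the residuals converge to zero from any starting point. Suppose that the slopes of the separable function lie in an interval $[\underline d,\overline d]$ with $0<\underline d\le1\le\overline d$, and let $\Lambda=\overline d/\underline d$. Then the convergence is R-linear and, for fixed $r$, the residual is reduced by a factor $\varepsilon$ in $O(\log^2(2\Lambda)\log(2/\varepsilon))$ evaluations, whatever the dimension. For fixed $r\in(0,1)$, large $\Lambda$ and small $\varepsilon$, no deterministic or randomized method has a dimension-free bound of smaller order on this class.

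**Keywords:** Separable nonlinear equations, derivative-free methods, global convergence, R-linear convergence, evaluation complexity

**Mathematics Subject Classification:** 65H10, 65K05, 90C56, 90C60

## 1. Introduction

We look for a solution of the system

$$g(x)=0,\tag{1}$$

where $g:\Theta\to\mathbb R^n$ is available only through its values and $\Theta\subseteq\mathbb R^n$ is a known product of closed intervals, possibly all of $\mathbb R^n$. We call (1) *nearly separable* if

$$\|g(x)-\phi(x)\|\le r\|\phi(x)\|,\qquad x\in\Theta,\tag{2}$$

for some $r<1$ and some function $\phi(x)=(\phi_1(x^1),\dots,\phi_n(x^n))$ that has continuous nondecreasing components and a zero in $\Theta$. The function $\phi$ is unknown and may be strongly nonlinear. When its slopes lie in $[\underline d,\overline d]$, with $0<\underline d\le 1\le\overline d$, we write $\Lambda=\overline d/\underline d$.

Large systems are often solved by replacing the Jacobian $J$ with a multiple of the identity [9] or with a diagonal matrix [16]. Mohammad, Awwal, Abubakar and Ben Musa [11] proposed a method of the second kind, `dfnwt`, for separable problems. Its directions are $p_k=-D_k^{-1}g(x_k)$, where $D_k$ is diagonal with entries in $[\underline d,\overline d]$. Their Theorems 3.5 and 3.6 give global and R-linear convergence when $J$ is bounded, Lipschitz and uniformly nonsingular and, in addition,

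$$\|(D_k-J(x_k))p_k\|\le r\|D_kp_k\|\quad\text{for all }k,\tag{3}$$

with $r$ small. Condition (3) concerns the matrices that the method happens to generate. The convergence factor $\mu$ obtained there satisfies $1-\mu^2\le\Lambda^{-2}$.

Later work gives guarantees for learning such matrices. For strongly convex minimization, Kunstner et al. [8] match the rate of the best diagonal preconditioner up to a factor $\sqrt{2n}$, Gao et al. [4] match it asymptotically, and an accelerated bound is reported in [14]. These rates are polynomial in the condition number left by the best *constant* scaling, which can equal $\Lambda$ even when $r=0$ in (2). For strongly monotone equations, Jiang and Mokhtari [6] obtain a linear rate governed by the condition number, and a superlinear rate after a dimension-dependent number of steps. Li and Yuan [10] track a varying diagonal, under reliability and coverage conditions on the generated secant pairs. The classical nonlinear Jacobi method [13] handles the nonlinearity directly, but it solves $n$ scalar equations along $n$ different lines at each step.

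This paper replaces the diagonal matrix by a nonlinear separable model and proves the following.

1. Under (2) alone, with $\Theta$ bounded, the residuals converge to zero (Theorem 3.6).
2. Under (2) and the slope bounds, the convergence is R-linear. For fixed $r$, a residual reduction by $\varepsilon$ costs $O(\log^2(2\Lambda)\log(2/\varepsilon))$ evaluations, independently of $n$ (Theorem 3.7). No knowledge of $r$, $\underline d$ or $\overline d$ is needed (Corollary 3.8).
3. For fixed $r\in(0,1)$, large $\Lambda$ and small $\varepsilon$, this order is optimal in the worst case over all dimensions, even among randomized methods (Theorem 4.2).

To our knowledge, no dimension-free bound polylogarithmic in $\Lambda$ was known for a coupled system with an unknown nonlinear separable part. For $r=0$, simultaneous bisection needs only $O(\log(\Lambda/\varepsilon))$ evaluations. The third result shows that any fixed amount of coupling changes the order of the complexity.

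Section 2 shows that `dfnwt` can fail under (2) and states the new algorithm. Section 3 contains the convergence analysis, Section 4 the lower bound, and Section 5 some closing comments. We write $u^i$ for the $i$th component of a vector $u$, $\|\cdot\|$ for the Euclidean norm, and $\log$ for the natural logarithm. The *slopes* of a scalar function are its difference quotients.

## 2. Preliminaries and Algorithm

We first recall the method of [11]. It starts with $D_0=I$. With $s_k=x_{k+1}-x_k$ and $y_k=g(x_{k+1})-g(x_k)$, the $i$th entry of $D_{k+1}$ is the projection of $y_k^i/s_k^i$ onto $[\underline d,\overline d]$, or $1$ if $s_k^i=0$. The step $s_k$ is a positive multiple of $p_k$, chosen by a line search that ensures

$$\|g(x_{k+1})\|^2\le(1+\varpi_k)\|g(x_k)\|^2,\tag{4}$$

where $\{\varpi_k\}$ is positive and summable. For some admissible parameters, arbitrarily weak coupling makes this method stall.

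**Proposition 2.1** *Let $0<\epsilon\le1/32$, $\underline d\le\epsilon^6$ and $\sum_k\varpi_k\le\epsilon^6$. Let*

$$g(x)=(I-\epsilon E)Dx,\qquad D=\operatorname{diag}(1,1,\underline d),\qquad E=\begin{pmatrix}0&1&0\\1&0&0\\1&1&0\end{pmatrix}.$$

*Then (2) holds with $\phi(x)=Dx$ and $r=2\epsilon$. If $g(x_0)=(\epsilon^2,\epsilon^4,1)^T$, the iterates of* `dfnwt` *satisfy $\|g(x_k)\|\ge1/2$ for all $k$.*

**Proof** The first claim follows from $\|E\|\le2$. For the second, we prove two statements by induction on $k$:

(a) $\|g(x_k)-g(x_0)\|\le8\epsilon^{-1}\sum_{l<k}\varpi_l$, which is at most $\epsilon^4/4$;

(b) $v=DD_k^{-1}g(x_k)$ is positive, and $v^b,v^3\le\epsilon v^a/4$ for some ordering $(a,b)$ of $\{1,2\}$.

Both hold for $k=0$. Assume them for $k$ and put $z=(I-\epsilon E)v$. Then $v^a/2\le z^a\le v^a$, both $z^b$ and $z^3$ are at most $-3\epsilon v^a/4$, and $\|z\|\le2v^a$. By (a),

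$$-\langle g(x_k),z\rangle\ge\left(\tfrac38\epsilon-2\epsilon^2\right)v^a\ge\tfrac18\epsilon\|z\|.$$

Since $y_k$ is a positive multiple of $-z$, we get $\|g(x_{k+1})\|^2\ge\|g(x_k)\|^2+\epsilon\|y_k\|/4$. With (4) and $\|g(x_k)\|^2\le2$, this gives $\|y_k\|\le8\varpi_k/\epsilon$. Hence (a) holds for $k+1$.

Next, $y_k^i/s_k^i=D_{ii}z^i/v^i$. So entry $a$ of $D_{k+1}$ lies in $[1/2,1]$, and the other two entries equal $\underline d$. The new vector $v$ is positive, with $v^b\ge\epsilon^{-2}/2$ and $v^a,v^3\le2$. This is (b) with $a$ and $b$ exchanged. ∎

The new algorithm has two ingredients. First, each coordinate keeps an increasing piecewise linear model, and the zero of that model gives its trial step. Second, a trial step is tested by a *sweep* of evaluations with geometrically increasing weights.

The sweep is needed because a few coordinates may land where $\phi_i$ is very large, and (2) then allows them to spoil the residuals of all the others. During a sweep, a coordinate returns to its base value as soon as its weighted residuals exceed a *cap*. Large coordinates therefore tend to leave while the weights are still small.

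Let $\Pi$ be the projection onto $\Theta$. We extend $g$ to $\mathbb R^n$ by

$$g(x):=g(\Pi x)+x-\Pi x.\tag{5}$$

An iteration has two parameters $\alpha$ and $\Gamma$, where $1/\alpha$ and $\Gamma$ are integers with $2\le1/\alpha\le\Gamma$. Put

$$N=\Gamma^5,\qquad K=\lceil\alpha^{-4}\log(4N)\rceil,\qquad T=K/\alpha^2,\qquad m=\lceil8\alpha^{-2}\log\Gamma\rceil.\tag{6}$$

Let $V_j=(1-\alpha^2)^{m-j}$ for $0\le j\le m$, and define the weights of a sweep by

$$\lambda_0=V_0,\qquad\lambda_j=\alpha^2V_j\quad(1\le j\le m).\tag{7}$$

Then $\sum_{l\le j}\lambda_l=V_j$, $V_m=1$ and $\lambda_0\le\Gamma^{-8}$.

For integers $-N\le l<N$, let $\rho_l(t)=\min\{1,\max\{0,Nt-l\}\}$. Let $\mathcal R$ consist of the $4N$ functions $\rho_l$ and $\rho_l-1$. A combination of all these functions with positive coefficients is continuous and strictly increasing on $[-1,1]$, negative at $-1$ and positive at $1$. It therefore has a unique zero there.

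**Algorithm 1:** Derivative-free algorithm for nearly separable equations

**Input:** $x_0\in\Theta$ and parameter pairs $(\alpha_k,\Gamma_k)$ as above. Set $k:=0$.

**Step 1:** Put $(\alpha,\Gamma):=(\alpha_k,\Gamma_k)$ and compute (6)–(7). For every $i$, set the cap $w^i:=0$ and the coefficients $\omega^i_\rho:=1$, $\rho\in\mathcal R$.

**Step 2:** Carry out $T$ sweeps. Each consists of (a)–(d), done for all $i$ simultaneously.

(a) Find the zero $t^i\in[-1,1]$ of $\sum_{\rho\in\mathcal R}\omega_\rho^i\rho(t)$, and put $s^i:=\Gamma w^it^i/\alpha$.

(b) For $j=0,\dots,m$, evaluate $g(z_j)$, where

$$z_j^i=\begin{cases}x_k^i+s^i,&\text{if }\sum_{l<j}\lambda_lg_i(z_l)^2\le(w^i)^2,\\ x_k^i,&\text{otherwise.}\end{cases}$$

(c) Put $e^i:=\sum_{j=0}^m\lambda_jg_i(z_j)^2$. Call the sweep *interrupted* for $i$ if $e^i>(w^i)^2$. Put

$$h^i:=\begin{cases}w^i\operatorname{sgn}(s^i),&\text{if the sweep is interrupted for }i,\\ \sum_{j=0}^m\lambda_jg_i(z_j),&\text{otherwise.}\end{cases}$$

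If $w^i>0$, multiply each $\omega^i_\rho$ by $\exp(\alpha^2h^i\rho(t^i)/w^i)$.

(d) If $K$ sweeps have been interrupted for $i$ since $w^i$ was last set, replace $w^i$ by twice the mean of $\sqrt{e^i}$ over those $K$ sweeps, and reset all $\omega_\rho^i:=1$.

**Step 3:** Give each point $z_j$ of each sweep the weight $\lambda_j$. Let $\hat x^i$ be a weighted median of the $i$th components of these points, and set $x_{k+1}:=\Pi\hat x$.

**Step 4:** Increase $k$ by one and return to Step 1.

**Remark 2.2** An iteration uses $T(m+1)\le72\alpha^{-8}\log^2\Gamma$ evaluations. The coefficients need not be stored one by one. As functions of $l$ they are piecewise constant, and a sweep adds at most two breakpoints. The storage is thus $O(nT)$, which is $O(n\log\Gamma)$ for fixed $\alpha$.

**Remark 2.3** The update in Step 2(c) is the exponential weights rule [3], and its use for locating a zero is close to probabilistic bisection [1,5]. Choosing the zero of a weighted sum of test functions comes from deterministic calibration and defensive forecasting [7,15]. Adding one-dimensional regret inequalities over the coordinates is also standard; see, for example, [2]. What we add is the sweep with its adaptive cap, which makes these tools applicable under a relative error bound on the whole vector.

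## 3. Convergence Results

We now prove global and R-linear convergence. The hypotheses are as follows.

**Assumption A** There are $r\in[0,1)$, $x^*\in\Theta$ and a separable function $\phi$ with continuous nondecreasing components such that $\phi(x^*)=0$ and (2) holds.

**Assumption B** The slopes of every $\phi_i$ lie in $[\underline d,\overline d]$, where $0<\underline d\le1\le\overline d$.

Assumption A gives

$$(1-r)\|\phi(x)\|\le\|g(x)\|\le(1+r)\|\phi(x)\|.\tag{8}$$

We extend $\phi$ by the formula in (5). Corresponding components of $\phi(\Pi x)$ and $x-\Pi x$ never have opposite signs, so $\|\phi(\Pi x)\|\le\|\phi(x)\|$. Hence each assumption, if valid on $\Theta$, remains valid on $\mathbb R^n$.

**Remark 3.1** Both assumptions hold on $\Theta=\mathbb R^n$ in the following cases.

(i) The function $g$ is continuously differentiable and

$$\|(D(x)-J(x))p\|\le r\|D(x)p\|\quad\text{for all }x,p,\tag{9}$$

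where $D(x)=\operatorname{diag}(d_1(x^1),\dots,d_n(x^n))$ is continuous with entries in $[\underline d,\overline d]$. This is the analogue of (3) as a property of the problem. To verify the claim, take a separable $\Phi$ with $\Phi_i'=d_i$. The map $v\mapsto v-g(\Phi^{-1}(v))$ is an $r$-contraction. If $\Phi(x^*)$ is its fixed point, then (2) holds with $\phi=\Phi-\Phi(x^*)$.

(ii) We have $g=G\circ\Phi$, where $G$ is $\mu$-strongly monotone and $L$-Lipschitz, and $\Phi$ is separable with increasing bi-Lipschitz components. Here one takes $\phi=(L^2/\mu)(\Phi-\Phi(x^*))$ and $r=\sqrt{1-\mu^2/L^2}$. Note that $r$ does not depend on $\Phi$.

The next three lemmas concern one coordinate during one iteration, and we drop the indices $i$ and $k$. They hold for arbitrary values $a_j=g_i(z_j)$.

Let $\psi:\mathbb R\to\mathbb R$ be any function with slopes in $[1/\Gamma,\Gamma]$. Put $u=\psi(0)$, and let $\psi_w$ be $\psi$ truncated to $[-w/\alpha,w/\alpha]$. For a sweep, let $\sigma_j=z_j^i-x_k^i\in\{s,0\}$ and

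$$X=\sum_{j=0}^m\lambda_ja_j\psi(\sigma_j),\qquad Y=\sum_{j=0}^m\lambda_j\psi(\sigma_j)^2,\qquad e=\sum_{j=0}^m\lambda_ja_j^2.$$

Let $S$ be the sum of $e$ over the $T$ sweeps. An *epoch* is a maximal run of sweeps with the same cap.

**Lemma 3.2** *Every sweep satisfies $|h|\le\min\{w,\sqrt e\}$ and*

$$X\le h\psi_w(s)+\alpha e+2\alpha Y+4|u|\sqrt e\;\mathbf 1_{\{e>w^2\}}.$$

**Proof** Write $f=\psi(s)$. Suppose first that the sweep is not interrupted. Then $|h|\le\sqrt e\le w$, $X=hf$ and $Y=f^2$. The difference $h(f-\psi_w(s))$ vanishes unless $|f|>w/\alpha$, and in that case it is at most $w|f|\le\alpha Y$.

Now suppose that the sweep is interrupted, so that $|h|\le w<\sqrt e$. Let $\tau$ be the first index with $\sum_{j\le\tau}\lambda_ja_j^2>w^2$. Then $Y\ge V_\tau f^2$ and

$$X=f\sum_{j<\tau}\lambda_ja_j+\lambda_\tau a_\tau f+u\sum_{j>\tau}\lambda_ja_j.\tag{10}$$

By the Cauchy–Schwarz inequality, the first term is at most $w\sqrt{V_\tau}|f|$. This is at most $\alpha Y$ if $\sqrt{V_\tau}|f|>w/\alpha$, and at most $w|\psi_w(s)|$ otherwise. Monotonicity gives $|\psi_w(s)|\le\operatorname{sgn}(s)\psi_w(s)+2|u|$. So the first term is at most

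$$\alpha Y+h\psi_w(s)+2|u|\sqrt e.$$

The second term of (10) is at most $\sqrt{e\lambda_\tau}\,|f|$. If $\tau\ge1$, then by (7) this is at most $\alpha\sqrt{eY}\le\alpha(e+Y)$. If $\tau=0$, we use $|s|\le\Gamma w/\alpha$ and $\Gamma\ge1/\alpha$ to bound it by

$$\sqrt e\,\Gamma^{-4}\left(|u|+\Gamma^2w/\alpha\right)\le|u|\sqrt e+\alpha e.$$

The third term is at most $|u|\sqrt e$. Adding the three bounds proves the lemma. ∎

**Lemma 3.3** *The following hold.*

(a) *Every cap satisfies $w^2\le4S/K$, and the sum of $w^2$ over the epochs is at most $16S/(3K)$.*

(b) *The sum of $|u|\sqrt e$ over the interrupted sweeps is at most $\alpha S+2\alpha Tu^2$.*

**Proof** (a) The first cap is zero. A cap $w$ is followed by $w^+=(2/K)\sum\sqrt e$, where the sum has $K$ terms, each larger than $w$. Thus $w^+>2w$, and $(w^+)^2\le4S/K$ by the Cauchy–Schwarz inequality. Summing a geometric series gives the second bound.

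(b) Put $c=|u|/\alpha$. The sweeps with $\sqrt e\ge c$ satisfy $|u|\sqrt e\le\alpha e$, so they contribute at most $\alpha S$.

Every other interrupted sweep lies in an epoch with $w<c$. In each such epoch except the last, the values $\sqrt e$ of the interrupted sweeps add up to $Kw^+/2$, with $w^+<c$. Since the caps at least double, these epochs contribute at most $Kc$ to the sum of $\sqrt e$. The last such epoch has at most $K$ interrupted sweeps, and those with $\sqrt e<c$ contribute at most $Kc$. Finally, $2Kc|u|=2\alpha Tu^2$. ∎

**Lemma 3.4** *The sum of $h\psi_w(s)$ over the $T$ sweeps is at most $15\alpha S+\alpha Tu^2$.*

**Proof** If $w\le\alpha|u|$, then $h\psi_w(s)\le w^2/\alpha\le\alpha u^2$. Such sweeps contribute at most $\alpha Tu^2$.

Consider an epoch with $w>\alpha|u|$. Put $\eta=\alpha^2/w$ and $Z=\sum_\rho\omega_\rho$. In each sweep, $\sum_\rho\omega_\rho\rho(t)=0$ and $|\eta h\rho(t)|\le1$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, the update multiplies $Z$ by at most $1+\eta^2h^2$. Initially $Z=4N$, and always $\omega_\rho\le Z$. Taking logarithms gives, with sums over the epoch,

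$$\sum h\rho(t)\le\frac{\log(4N)}\eta+\eta\sum e\qquad\text{for all }\rho\in\mathcal R.\tag{11}$$

Let $\chi(t)=\psi_w(\Gamma wt/\alpha)$. The zero of $\psi$ has modulus at most $\Gamma|u|<\Gamma w/\alpha$, so $\chi(-1)\le0\le\chi(1)$. Let $\tilde\chi$ be the piecewise linear interpolant of $\chi$ at the points $l/N$. On $[-1,1]$,

$$|\chi-\tilde\chi|\le\frac{\Gamma^2w}{\alpha N}\le\alpha^2w.$$

Put $c_l=\chi((l+1)/N)-\chi(l/N)\ge0$. Then $\sum_lc_l\le2w/\alpha$, and $\chi(-1)=-\beta\sum_lc_l$ for some $\beta\in[0,1]$. Therefore

$$\tilde\chi=\sum_lc_l\big[(1-\beta)\rho_l+\beta(\rho_l-1)\big].$$

By (11) and the choice of $K$, the epoch contributes

$$\sum h\chi(t)\le2\alpha Kw^2+2\alpha\sum e+\alpha^2w\sum\sqrt e.$$

By Lemma 3.3(a), the total over all such epochs is at most

$$\tfrac{32}3\alpha S+2\alpha S+2\alpha^2\sqrt{S/K}\sqrt{TS}\le15\alpha S.\qquad∎$$

We now return to the whole system. The next lemma allows an absolute error $\nu$, which will be used to dispense with Assumption B.

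**Lemma 3.5** *Let $\varphi$ be a separable function on $\mathbb R^n$ with slopes in $[\underline d,\overline d]$, where $0<\underline d\le1\le\overline d$, and with its zero in $\Theta$. Suppose that $\|g-\varphi\|\le r\|\varphi\|+\nu$ on $\mathbb R^n$, where $0\le r<1$ and $\nu\ge0$. If*

$$\alpha_k\le\frac{\sqrt{1-r}}{150},\qquad\Gamma_k\ge\frac{\Lambda}{\sqrt{1-r}},\tag{12}$$

*then*

$$\|\varphi(x_{k+1})\|\le\frac12\|\varphi(x_k)\|+\frac{3\nu}{2(1-r)}.$$

**Proof** Put $\theta=\sqrt{1-r}$. Since $(r\|\varphi\|+\nu)^2\le r\|\varphi\|^2+\nu^2/\theta^2$, expanding $\|g-\varphi\|^2$ gives

$$\|g\|^2+\|\theta\varphi\|^2-\frac{\nu^2}{\theta^2}\le\frac2\theta\langle g,\theta\varphi\rangle\tag{13}$$

at every point.

For coordinate $i$, take $\psi(s)=\theta\varphi_i(x_k^i+s)$. By (12), its slopes lie in $[1/\Gamma,\Gamma]$. Lemmas 3.2–3.4 give, with sums over the $T$ sweeps,

$$\sum X\le20\alpha S+2\alpha\sum Y+9\alpha Tu^2.\tag{14}$$

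Let $\mathbf S$ and $\mathbf Y$ be the weighted sums of $\|g(z_j)\|^2$ and $\|\theta\varphi(z_j)\|^2$ over all evaluation points of the iteration. The total weight is $T$. We add (13) over these points with their weights, add (14) over the coordinates, and use $2\alpha/\theta\le1/75$. This gives

$$\mathbf S+\mathbf Y-\frac{T\nu^2}{\theta^2}\le\frac1{75}\left(20\mathbf S+2\mathbf Y+9T\|\theta\varphi(x_k)\|^2\right).$$

Hence $73\mathbf Y\le9T\|\theta\varphi(x_k)\|^2+75T\nu^2/\theta^2$.

The points with $z_j^i\ge\hat x^i$ carry weight at least $T/2$, and so do those with $z_j^i\le\hat x^i$. On one of these two sets, $|\varphi_i(z_j^i)|\ge|\varphi_i(\hat x^i)|$ by monotonicity. Projection onto $\Theta$ does not increase $|\varphi_i|$. Consequently,

$$\|\theta\varphi(x_{k+1})\|^2\le\frac{2\mathbf Y}T\le\frac14\|\theta\varphi(x_k)\|^2+\frac{9\nu^2}{4\theta^2}.$$

Taking square roots and dividing by $\theta$ completes the proof. ∎

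**Theorem 3.6** *Suppose that Assumption A holds and that $\Theta$ is bounded, with sides of length at most $R$.*

(a) *If $\alpha_k\to0$, the iterates of Algorithm 1 satisfy $\lim_{k\to\infty}\|g(x_k)\|=0$.*

(b) *Suppose that the $\phi_i$ are Hölder continuous on the sides of $\Theta$, with a common exponent and constant. Let $0<\varepsilon\le1/2$. With suitable constant parameters, Algorithm 1 reaches $\|g(x_k)\|\le\varepsilon$ in $O(\log^3(n/\varepsilon))$ evaluations. The implied constant depends only on $r$, $R$ and the Hölder data.*

**Proof** Let $\Omega$ be a common modulus of continuity of the $\phi_i$ on the sides of $\Theta$, and let $0<\eta\le1$. Interpolate each component of $\phi(x)+\eta(\Pi x-x^*)$ linearly on the grid $(x^*)^i+\eta\mathbb Z$, and call the result $\varphi$. Then $\varphi(x^*)=0$, the slopes of $\varphi$ lie in $[\eta,1+\Omega(\eta)/\eta]$, and

$$\|\varphi-\phi\|\le\nu/2,\qquad\text{where }\nu=2\sqrt n\,\big(\Omega(\eta)+\eta(1+R)\big).$$

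So $\|g-\varphi\|\le r\|\varphi\|+\nu$. Suppose that (12), with the slope ratio of $\varphi$, holds for all $k\ge k_0$. Then Lemma 3.5 and (8) give

$$\|g(x_k)\|\le2^{1+k_0-k}\|\varphi(x_{k_0})\|+\frac{7\nu}{1-r},\qquad k\ge k_0.\tag{15}$$

(a) Since $\Gamma_k\ge1/\alpha_k\to\infty$, such a $k_0$ exists for every $\eta$. Let $k\to\infty$ in (15), and then let $\eta\to0$.

(b) We can choose $\eta$ with $\nu\le(1-r)\varepsilon/14$ and $\log(1/\eta)=O(\log(n/\varepsilon))$. Then (12) holds for all $k$ with $\alpha$ depending only on $r$ and with $\log\Gamma=O(\log(n/\varepsilon))$. Since $\|\varphi(x_0)\|=O(\sqrt n)$, inequality (15) shows that $O(\log(n/\varepsilon))$ iterations suffice. Remark 2.2 gives the evaluation count. ∎

Part (b) includes components such as $t^3$ and $t^{1/3}$, whose derivatives at the solution are zero or infinite. Under Assumption B, the rate is linear and the dimension disappears from the bound.

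**Theorem 3.7** *Suppose that Assumptions A and B hold. Run Algorithm 1 with the constant parameters $\alpha=1/\lceil150/\sqrt{1-r}\,\rceil$ and $\Gamma=\lceil\Lambda/\alpha\rceil$. Then, for every $x_0\in\Theta$ and $k\ge0$,*

$$\|x_k-x^*\|\le\Lambda\,2^{-k}\|x_0-x^*\|,\qquad\|g(x_k)\|\le\frac{1+r}{1-r}\,2^{-k}\|g(x_0)\|.\tag{16}$$

*Each iteration uses at most*

$$\frac{C}{(1-r)^4}\log^2\frac{2\Lambda}{1-r}$$

*evaluations, where $C$ is an absolute constant. The bounds (16) also hold for any other parameters satisfying (12).*

**Proof** Lemma 3.5 with $\varphi=\phi$ and $\nu=0$ gives $\|\phi(x_k)\|\le2^{-k}\|\phi(x_0)\|$. Now use (8), the inequalities $\underline d\|x-x^*\|\le\|\phi(x)\|\le\overline d\|x-x^*\|$, and Remark 2.2. ∎

**Corollary 3.8** *Under Assumptions A and B, there is a deterministic method that uses none of $r,\underline d,\overline d$ and, for every $\varepsilon\in(0,1)$, finds $x$ with $\|g(x)\|\le\varepsilon\|g(x_0)\|$ within*

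$$C(1-r)^{-5}\log^2(2\Lambda)\log(2/\varepsilon)$$

*evaluations, where $C$ is an absolute constant.*

**Proof** List the pairs $(a,b)$ of positive integers in nondecreasing order of $2^{10a}4^b$. An *attempt* with $(a,b)$ runs $2a$ iterations of Algorithm 1 from the current point, with $\alpha=2^{-a}$ and $\Gamma=2^{a+2^b}$, and evaluates $g$ at the result. It costs at most $c\,2^{9a}4^b$ evaluations, with $c$ absolute. If the residual norm is at least halved, we accept the new point and keep the pair. Otherwise we keep the old point and pass to the next pair.

Let $a_*$ and $b_*$ be the least positive integers with $2^{-a_*}\le\sqrt{1-r}/150$ and $2^{b_*}\ge\log_2\Lambda$. This pair satisfies (12), so by (16) its attempts are always accepted. Thus every pair that is used satisfies

$$2^{10a}4^b\le W:=2^{10a_*}4^{b_*}=O\big((1-r)^{-5}\log^2(2\Lambda)\big).$$

The rejected attempts cost at most $c\sum_{a\ge1}2^{-a}\cdot\frac43W\le\frac43cW$ in total. At most $\lceil\log_2(1/\varepsilon)\rceil$ accepted attempts are needed, and each costs at most $cW$. ∎

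**Remark 3.9** Condition (3) concerns a single trajectory, so it may hold for a run of `dfnwt` on a problem outside Assumption A. Alternating evaluations between that run and the method of Corollary 3.8 retains both residual guarantees, at twice the cost.

## 4. A Matching Lower Bound

In this section, a *method* evaluates $g$ at points $z_0=0,z_1,z_2,\dots$. Each point is determined by the values seen so far and by a random seed, and any output is counted as an evaluation point. The method may know $r$, $\underline d$ and $\overline d$. After scaling $g$, we may take $\underline d=1$ and $\overline d=\Lambda$.

In the hard problems, each relevant $\phi_i$ has one steep rise at a hidden location. Finding a location takes about $\log\Lambda$ bits. The rises have about $\log\Lambda$ different heights, and the coupling lets the tall ones conceal the short ones. The construction is repeated in blocks that must be solved one after another, in the manner of the classical oracle lower bounds [12].

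Fix $r\in(0,1)$ and a horizon $\bar k$. Put

$$q=\frac9r,\quad M=\left\lfloor\sqrt{\Lambda/3}\right\rfloor,\quad L=\left\lfloor\frac{\log M}{\log q}\right\rfloor,\quad Q=\left\lfloor\frac{L\log M}{16}\right\rfloor,\quad B=\bar k+1.$$

There is an absolute constant $\Lambda_0$ such that $\Lambda\ge\Lambda_0/r^2$ implies

$$L\ge1,\qquad2(Q+1)<M^{1/4},\qquad\log M\ge\tfrac13\log\Lambda.\tag{17}$$

We assume this from now on.

Let $p$ be a positive integer and let $n>BLp$. Choose uniformly at random $B$ disjoint *blocks* of coordinates, each divided into $L$ *levels* of $p$ coordinates. The remaining coordinates are *inactive*, and for them $\phi_i(t)=t$.

Divide $[0,1/2)$ into $M$ equal half-open cells. Give each coordinate $i$ of each block an independent, uniformly chosen cell $I_i$. Let $\zeta_i$ be the continuous function that is $0$ to the left of $I_i$, linear on $I_i$, and $1$ to its right. For $i$ in level $\ell\in\{1,\dots,L\}$ of block $b$, put

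$$\phi_i(t)=t-\beta_b+\beta_bq^\ell\zeta_i(t/\beta_b),\qquad\beta_b=q^{-b}.$$

The slopes lie in $[1,1+2M^2]\subseteq[1,\Lambda]$, and $\|\phi(0)\|^2\le2Lp\beta_1^2$.

At a point $x$, such a coordinate is *hit* if $x^i/\beta_b\in I_i$. It is *high* or *low* if $x^i/\beta_b$ lies to the right or to the left of $I_i$, respectively. A high coordinate has $\phi_i\ge\beta_bq^\ell/2$, and a low one has $\phi_i\le-\beta_b/2$. We say that $x$ *solves* block $b$ if at least half of the coordinates of that block are hit. If it does not, then

$$\|\phi(x)\|^2\ge Lp\beta_b^2/8.\tag{18}$$

We call $x$ *$b$-blind* if $q\Lambda\|x_{>b}\|\le\|x_{\rm in}\|$. Here $x_{>b}$ and $x_{\rm in}$ are the restrictions of $x$ to the blocks after $b$ and to the inactive coordinates.

Given $b$ and $x$, let $H_\ell$ be the set of high coordinates in level $\ell$ of block $b$. Let $\ell_0\le L$ be the least positive integer such that $|H_\ell|\le p2^{\ell_0-\ell}$ for all $\ell$. Define

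$$G_b(x)^i=\begin{cases}\phi_i(x^i),&i\text{ in a block before }b,\text{ or in a level }\ell\ge\ell_0\text{ of block }b,\\ x^i-\beta_b,&i\text{ in a level }\ell<\ell_0\text{ of block }b,\\ x^i,&\text{otherwise.}\end{cases}$$

The function $G_b$ depends only on the positions and cells of blocks $1,\dots,b$.

**Lemma 4.1** *The inequality $\|G_b(x)-\phi(x)\|\le r\|\phi(x)\|$ holds if $b=B$. It also holds if $x$ is $b$-blind and does not solve block $b$.*

**Proof** The error on block $b$ is zero if $\ell_0=1$. Otherwise its square is at most $2p\beta_b^2q^{2\ell_0-2}$. By the minimality of $\ell_0$, some $\ell\ge\ell_0$ has $|H_\ell|>p2^{\ell_0-1-\ell}$. Hence

$$\|\phi(x)\|^2\ge|H_\ell|\beta_b^2q^{2\ell}/4\ge p\beta_b^2q^{2\ell_0}/8.$$

So the error on block $b$ is at most $4\|\phi(x)\|/q$. This settles the case $b=B$.

The only other error is on the later blocks. On a block $b'>b$ we have $|\phi_i(t)-t|\le\beta_{b'}+\Lambda|t|$. By (18), blindness and $\|x_{\rm in}\|\le\|\phi(x)\|$, the error on these blocks is at most

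$$\sqrt{2Lp}\,\beta_b/q+\Lambda\|x_{>b}\|\le5\|\phi(x)\|/q.$$

Since $9/q=r$, the lemma follows. ∎

Let $\iota(x)$ be the least $b$ for which the inequality of Lemma 4.1 holds, and define $g(x)=G_{\iota(x)}(x)$. This function satisfies Assumptions A and B on $\mathbb R^n$.

**Theorem 4.2** *Let $0<r<1$, $\Lambda\ge\Lambda_0/r^2$ and $\bar k\ge0$. For all sufficiently large $n$ and every method, there is a function $g$ satisfying Assumptions A and B on $\mathbb R^n$ such that $g(z_0)\ne0$ and, with probability at least $9/10$,*

$$\|g(z_k)\|\ge\frac{1-r}8\exp\left(-\frac{288\log^2(9/r)}{\log^2\Lambda}\,k\right)\|g(z_0)\|\qquad\text{for all }k\le\bar k.\tag{19}$$

**Proof** By averaging, it suffices to fix the seed and prove (19) with probability at least $9/10$ over the random function $g$. For $k\le\bar k$, let $b=b(k)=1+\lfloor k/(Q+1)\rfloor$, and put $k_b=(b-1)(Q+1)$. Let $\mathcal H_k$ be the event that

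$$\iota(z_j)<b\ \text{ for }j<k_b,\qquad\iota(z_j)\le b\ \text{ for }k_b\le j<k.$$

*We first bound the probability that $\mathcal H_k$ holds and $z_k$ solves block $b$.* Condition on everything except the cells of block $b$. On $\mathcal H_k$, the point $z_k$ is determined by the following record:

- the indices $\iota(z_j)$ for $j<k$;
- for each $j$ with $k_b\le j<k$, the number $\ell_0$ and the sets $H_\ell$, $\ell\ge\ell_0$, of block $b$ at $z_j$;
- for each coordinate of block $b$, the first $j\in[k_b,k)$ at which it is hit, if there is one.

Indeed, the run can be reconstructed step by step. The functions $G_1,\dots,G_{b-1}$ are known. Once a coordinate has been hit, its cell is known. Any other coordinate in a level $\ell\ge\ell_0$ is high or low according to its membership in $H_\ell$. This determines $G_b(z_j)$.

For $0<\gamma\le1$, a set of $p$ elements has at most $\exp(\gamma p(1+\log(1/\gamma)))$ subsets of size at most $\gamma p$. So, for each $j$, the second item has at most

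$$L\exp\Big(p\sum_{l\ge0}2^{-l}(1+l\log2)\Big)\le L\exp(4p)$$

possible values, and there are at most $Q$ such indices $j$. The third item has at most $(Q+1)^{Lp}$ values. A fixed point solves block $b$ with probability at most $2^{Lp}M^{-Lp/2}$. Since $\exp(4Q)\le M^{L/4}$, a union bound over the records gives the estimate

$$B^{\bar k}L^Q\left(\frac{2(Q+1)}{M^{1/4}}\right)^{Lp}.\tag{20}$$

By (17), this tends to zero as $p\to\infty$, uniformly in $n$.

*We next bound the probability that $\mathcal H_k$ holds and $z_k$ is not $b$-blind.* Condition on the positions and cells of blocks $1,\dots,b$. On $\mathcal H_k$, the point $z_k$ is determined by the indices $\iota(z_j)$, $j<k$. It is therefore one of at most $B^{\bar k}$ fixed points.

For such a point $x$, let $x'$ be its restriction to the coordinates outside blocks $1,\dots,b$. The later blocks are placed uniformly among those coordinates, so

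$$\mathbb E\|x_{>b}\|^2\le\frac{BLp}{n-BLp}\|x'\|^2.$$

If $x$ is not $b$-blind, then $(1+q^2\Lambda^2)\|x_{>b}\|^2>\|x'\|^2$. Markov's inequality gives the estimate

$$B^{\bar k}(1+q^2\Lambda^2)\frac{BLp}{n-BLp}.\tag{21}$$

Choose $p$, and then $n$, so large that (20) and (21) are each at most $1/(20B)$. With probability at least $9/10$, neither of the two events occurs for any $k\le\bar k$.

In that case we argue by induction on $k$. If $\iota(z_j)\le b(j)$ for all $j<k$, then $\mathcal H_k$ holds. Hence $z_k$ is $b(k)$-blind and does not solve block $b(k)$, and Lemma 4.1 gives $\iota(z_k)\le b(k)$. Thus (18) applies to every $z_k$, and

$$\|\phi(z_k)\|\ge\tfrac14q^{-k/(Q+1)}\|\phi(0)\|.$$

Finally, (17) gives

$$Q+1\ge\frac{L\log M}{16}\ge\frac{\log^2M}{32\log q}\ge\frac{\log^2\Lambda}{288\log q}.$$

Together with (8), this proves (19). ∎

For $\varepsilon\le((1-r)/8)^2$, Theorem 4.2 shows that a residual reduction by $\varepsilon$ requires, in the worst case, at least

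$$\frac{\log^2\Lambda\,\log(1/\varepsilon)}{576\log^2(9/r)}$$

evaluations. Combined with Corollary 3.8, this shows that for fixed $r\in(0,1)$ and $\Lambda\ge\Lambda_0/r^2$, the worst-case cost over all dimensions has exact order $\log^2\Lambda\,\log(1/\varepsilon)$.

**Remark 4.3** The function $g$ above need not be continuous. Against a deterministic method it can be made Lipschitz, at the price of replacing $r$ by $r/2$ in (19) and in the condition on $\Lambda$. Carry out the construction with $r/2$. Around the distinct points $z_k$, take disjoint balls on which $\|\phi\|\ge\|\phi(z_k)\|/2$. On each ball, add to $\phi$ the vector $g(z_k)-\phi(z_k)$ multiplied by a Lipschitz cutoff with values in $[0,1]$ that equals $1$ at $z_k$. The resulting function satisfies (2) and produces the same run.

## 5. Conclusions

Global and R-linear convergence for nearly separable equations can be obtained from hypotheses on the problem alone, for every $r<1$ and without a Jacobian. Under Assumptions A and B with fixed $r$, the cost is independent of the dimension and grows like $\log^2\Lambda$, in place of the polynomial dependence in [11]. For fixed $r>0$, no dimension-free bound on this class has a smaller order in $\Lambda$.

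These are worst-case results in exact arithmetic. The constants in Algorithm 1 are very large, and we make no claim about its practical speed. The upper and lower bounds do not match in their dependence on $r$. It also remains open whether the factor $\log^2\Lambda$ is necessary on the smaller class defined by (9).
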